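# Thresholding Bandits with Round-Based Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study round-based algorithms for the fixed-budget thresholding bandit problem (TBP). These algorithms pull all active arms equally and delete arms irrevocably, and their known error exponents lose a factor $\log K$, where $K$ is the number of arms. We determine how much of this loss is necessary. For loss bounds with a polynomial prefactor, the optimal factor is $\Theta(\sqrt{\log K})$. For the asymptotic error exponent, it is $\log_2\log_2K+O(1)$. We also obtain, up to constants, the whole trade-off between the two. The upper bounds are attained by a new variance-aware algorithm, the Augmented Race (AugRace), which needs no complexity input. A constant factor is attainable with unrestricted sampling, while any schedule fixed in advance loses $\Omega(\log K)$. Our results therefore separate all three classes of algorithms.

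## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls arms from a set $\mathcal A$ of size $K$. Arm $i$ returns i.i.d. rewards in $[0,1]$ with unknown mean $r_i$ and variance $\sigma_i^2$. In the TBP the learner is given a threshold $\tau\in(0,1)$ and a budget of $T$ pulls, and must output an estimate $\hat S_\tau$ of $S_\tau=\{i:r_i\ge\tau\}$. The expected loss is $\mathbb E[\mathcal L(T)]=\mathbb P(\hat S_\tau\ne S_\tau)$.

An algorithm is *round-based* if each round consists of pulling all active arms equally often and then deleting some of them, possibly none. A deleted arm is accepted or rejected for good and is never pulled again. This describes a trial in which all remaining treatments are enrolled together and a closed treatment cannot be reopened.

Formally, let $\Delta_i=|r_i-\tau|>0$ and

$$H=\sum_{i\in\mathcal A}\frac{\sigma_i^2+\Delta_i^2+\Delta_i}{\Delta_i^2}.$$

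We ask for the smallest $\rho$ such that a round-based algorithm, without knowing $H$, can guarantee

$$\mathbb E[\mathcal L(T)]\le(2KT)^w\exp\Big(-\frac{T}{2\rho H}\Big)\tag{1}$$

for every budget and every instance. Denote the infimum by $\rho^*(K,w)$, for $w\ge1$. We also consider the weaker requirement that, on every instance,

$$\liminf_{T\to\infty}\frac1T\log\frac1{\mathbb E[\mathcal L(T)]}\ge\frac1{2\rho H}.\tag{2}$$

### 1.1 Related Work

Our question comes from Mukherjee et al. [2017]. Their Augmented-UCB (AugUCB) algorithm deletes arms using variance estimates, and may do so at every time-step. Its stated bound has prefactor $2KT$ and a logarithmic factor in the exponent, which they contrast with UCBEV, an algorithm that is given the complexity. (We do not rely on that bound; see Remark 2.) They also attribute the poor empirical performance of CSAR [Chen et al., 2014] to equal pulls and non-adaptive round lengths. We quantify what each of these two restrictions costs.

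The other relevant work falls into two groups.

*1. Unrestricted sampling.* APT [Locatelli et al., 2016] has an exponent of order $T/\sum_i\Delta_i^{-2}$, and Ouhamma et al. [2021] improved its constant. The parameter-free EVT algorithm [Zhong et al., 2017] has an exponent of order $T/\sum_i(\sigma_i^2\Delta_i^{-2}+\Delta_i^{-1})$, so it satisfies (1) with constant $\rho$ and $w$. These algorithms may set an arm aside and return to it much later.

*2. Elimination.* Successive Rejects [Audibert et al., 2010] and CSAR use fixed schedules and lose a factor $\log K$. Continuous Rejects [Wang et al., 2023] chooses its round lengths adaptively, for best-arm identification. In that problem every algorithm loses $\log K$ [Carpentier and Locatelli, 2016], and for Gaussian arms a fixed schedule is already optimal to first order [Khair and Komiyama, 2026]. With fixed confidence, round-based algorithms are known as races; see Mnih et al. [2008] for a variance-aware version. We know of no earlier separation between round-based and unrestricted algorithms for the fixed-budget TBP.

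### 1.2 Our Contribution

Define

$$\Lambda(K,w)=\frac{\log K}{\sqrt{\log K}+\log w}.$$

We prove that $\rho^*(K,w)$ is of order $\log\log K+\Lambda(K,w)$, uniformly in $w$. For large $w$ we determine it up to an additive constant. Table 1 summarizes the consequences.

**Table 1: Best worst-case factor $\rho$**

| Class of algorithms | Factor | Source |
|---|---|---|
| Unrestricted sampling | $O(1)$ | Zhong et al. [2017] |
| Round-based, $H$ given | $O(1)$ | Remark 1 |
| Round-based, asymptotic guarantee (2) | $\log_2\log_2K+O(1)$ | Theorems 1, 2(a) |
| Round-based, prefactor $2KT$ | $\Theta(\sqrt{\log K})$ | Theorems 1, 2(c) |
| Round-based, fixed schedule | at least $\frac14\log K$ | Theorem 2(b) |

The lower bounds keep their orders even if the pull counts of active arms may differ by a factor polylogarithmic in $K$. All comparisons concern the worst-case ratio to $H$; we do not claim to improve on CSAR for every instance.

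Section 2 presents AugRace. Section 3 contains the theorems and their proofs, and Section 4 concludes.

## 2 Augmented-Race Algorithm

**Notation and assumptions:** Logarithms are natural unless a base is shown, and $K\ge4$. Let $X_{i,z}$ be the $z$-th reward of arm $i$. Put $Y_{i,z}=X_{i,z}-\tau$ and

$$A_{i,n}=\sum_{z\le n}Y_{i,z},\qquad Q_{i,n}=\sum_{z\le n}Y_{i,z}^2,\qquad Z_{i,n}=\frac{A_{i,n}}{\sqrt{Q_{i,n}+|A_{i,n}|}},$$

with $0/0=0$. The statistic $|Z_{i,n}|$ is a function of $n$ and of the empirical mean and variance. Up to constant factors it is the index of Zhong et al. [2017]. It estimates $\sqrt n\,d_i$, where

$$d_i=\frac{\Delta_i}{\sqrt{\sigma_i^2+\Delta_i^2+\Delta_i}},\qquad\text{so that}\qquad H=\sum_id_i^{-2}.$$

We write $n_i$ for the current number of pulls of arm $i$, and $Z_i=Z_{i,n_i}$. Finally, $\alpha=5\sqrt{\log(4KT)}$.

**The Algorithm:** AugRace deletes arm $i$ when $|Z_i|$ reaches a critical value $c$. A race with fixed $c$ needs about $c^2H$ pulls. Since $H$ is unknown and deletions cannot be undone, AugRace starts with a large $c$ and lowers it only when the data show that it is unaffordable. After round $n$ it computes an optimistic forecast of the cost:

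$$F_n(c)=\min_{y\ge0,\ \|y\|_2\le5}\ \sum_{i\in\mathcal A}\frac{n_i}{\big((|Z_i|+\alpha)/c+y_i\big)^2}.\tag{3}$$

This is a convex program. Its value is continuous and nondecreasing in $c$, and tends to $0$ as $c\to0$.

Estimating the complexity online was proposed as a heuristic by Audibert et al. [2010] and Gabillon et al. [2011]. What matters in (3) is that all arms share one allowance $y$ for large deviations. A few arms may be much easier than they look, but many cannot be so at once. The forecast can therefore detect a group of hard arms long before any one of them can be classified.

> **Algorithm 1: AugRace**
>
> **Input:** budget $T$; threshold $\tau$; parameter $\rho$.
>
> **Initialization:** $B_0=\mathcal A$; $U=T/\rho$; $c_0=\sqrt U$.
>
> **For** $n=1,2,\dots$, until no arm is active or the budget runs out:
> 1. Pull each arm of $B_{n-1}$ once.
> 2. Set $c_n=\max\{c\le c_{n-1}:F_n(c)\le U\}$.
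> 3. Set $B_n=\{i\in B_{n-1}:|Z_i|<c_n\}$.
>
> **Output:** $\hat S_\tau=\{i:Z_i\ge0\}$.

## 3 Theoretical Results

The complexity $H$ is within a factor 2 of that of Zhong et al. [2017]. Since $\sigma_i,\Delta_i\le1$, it is at most the quantity

$$H_{\sigma,1}=\sum_i\frac{\sigma_i+\sqrt{\sigma_i^2+(16/3)\Delta_i}}{\Delta_i^2}$$

used by Mukherjee et al. [2017]. We begin with the upper bound.

**Theorem 1.** *There is an absolute constant $C$ such that, for $w\ge25$ and*

$$\rho\ge\log_2\log_2K+C\big(1+\Lambda(K,w)\big),$$

*AugRace satisfies (1).*

*Proof.* The proof has three modules. The first defines a favourable event on which all deletions are correct. The second bounds the pulls made in a block of rounds. The third covers the run by few blocks.

Put $c_*=\sqrt{U/H}$. The right side of (1) is $(2KT)^we^{-c_*^2/2}$, so we may assume that

$$c_*^2\ge2w\log(2KT)\ge w\alpha^2/25\ge\alpha^2.\tag{4}$$

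In particular, $U=c_*^2H\ge K$.

**Favourable Event:** Suppose that $0\le s\le V$, $0\le s'\le V'$, $|s-s'|\le\eta$ and $|V-V'|\le2\eta$. Then

$$\Big|\frac s{\sqrt V}-\frac{s'}{\sqrt{V'}}\Big|\le\min\Big\{\frac{2\eta}{\sqrt{\max(V,V')}},\ \sqrt{2\eta}\Big\}.\tag{5}$$

Indeed, if $V\ge V'$, the left side is at most $\big(\eta+\sqrt{V'}(\sqrt V-\sqrt{V'})\big)/\sqrt V\le2\eta/\sqrt V$. It is also at most $\sqrt V$, and multiplying these two bounds gives the second one. Taking $\eta=1$ shows that a single pull changes $|Z_i|$ by at most $\sqrt2$.

Fix an arm and drop its index. Both $Y$ and $Y^2$ lie within 1 of their means and have variance at most $q=\sigma^2+\Delta^2$. Let $V=n(q+\Delta)$ and $\eta=\sqrt{2Vx}+x$. By Bernstein's inequality, with probability at least $1-4e^{-x}$, both $A_n$ and $Q_n$ are within $\eta$ of their means. Apply (5) with $s=n\Delta$, $s'=|A_n|$ and $V'=Q_n+|A_n|$, using its first bound if $V\ge x$ and its second otherwise. This gives $\big||Z_n|-\sqrt n\,d\big|\le5\sqrt x$.

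Now define

$$f_i=\max_{n\le T}\big||Z_{i,n}|-\sqrt n\,d_i\big|,\qquad x_i=(f_i-\alpha)_+.$$

A union bound over $n$ gives $\mathbb P(x_i>5\sqrt x)\le e^{-x}/K$, and hence $\mathbb Ee^{x_i^2/50}\le1+1/K$. By independence and Markov's inequality,

$$\mathbb P\Big(\sum_ix_i^2>25c_*^2\Big)\le3e^{-c_*^2/2}.\tag{6}$$

Next consider an arm with $r<\tau$. For $\lambda\in[0,1]$, the process $M_n(\lambda)=\prod_{z\le n}(1+\lambda Y_z)$ is a nonnegative supermartingale. If $A_n>0$, take $\hat\lambda=A_n/(Q_n+A_n)$. The inequality $\log(1+u)\ge u-u^2/(2(1-\hat\lambda))$, valid for $u\ge-\hat\lambda$, gives $M_n(\hat\lambda)\ge e^{Z_n^2/2}$.

We average over $\lambda$, as in Cover [1991]. For $\lambda=(1-u)\hat\lambda+uv$ with $u\in[0,1]$ and $v\in\{0,1\}$, we have $M_n(\lambda)\ge(1-u)^nM_n(\hat\lambda)$. Thus $\int_0^1M_n(\lambda)\,d\lambda\ge M_n(\hat\lambda)/(n+1)$, and Ville's inequality yields

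$$\mathbb P(\exists n\le T:Z_n\ge c_*)\le2Te^{-c_*^2/2}.\tag{7}$$

The case $r>\tau$ is symmetric.

Let $\xi$ be the event that $\sum_ix_i^2\le25c_*^2$ and that no $Z_{i,n}$ with $n\le T$ has both the wrong sign and absolute value at least $c_*$. By (6) and (7), $\mathbb P(\xi^c)\le(2KT+3)e^{-c_*^2/2}$, which is at most the right side of (1).

From now on we work on $\xi$, and let the algorithm run for $T$ rounds regardless of the budget. The choice $y_i=x_i/c_*$ in (3) gives $F_n(c_*)\le c_*^2H=U$. Since $c_0\ge c_*$, it follows that $c_n\ge c_*$ throughout, so every deletion is correct. Writing $k_n=|B_n|$, it remains to prove that

$$K+\sum_{n=1}^Tk_n\le T.\tag{8}$$

This forces $k_T=0$, and shows that all arms are deleted within the budget.

**Arm Elimination:** We derive three bounds from $F_n(c_n)\le U$. First, $\alpha\le c_n$ and $y_i\le5$, so each arm of $B_n$ contributes at least $n/49$ to $F_n(c_n)$. Hence

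$$nk_n\le49U.\tag{9}$$

Second, for every $\gamma\ge c_*$,

$$\sum_{n:\ \gamma\le c_n<2\gamma}k_n\le81U.\tag{10}$$

To see this, note that these rounds form an interval, and let $m$ be its last element. Consider an arm counted in the sum, at the end of round $m$. Either it is still active, or it was deleted one pull after surviving a round of the interval. In both cases $|Z_i|\le2\gamma+\sqrt2\le3\gamma$. It therefore contributes at least $n_i/81$ to $F_m(c_m)$, and at most $n_i$ to the sum.

The third bound expresses how far ahead the forecast sees. Set

$$W=128\min\big\{K,\ \max(w,e^{\sqrt{\log K}})\big\},$$

and call round $n$ *high* if $c_n\ge\alpha\sqrt W$. The high rounds form an initial segment. We claim that for $t>0$, $M\ge1$ and $0<\epsilon\le1$ with $M/\epsilon^2\le W$,

$$\sum_{m\text{ high}:\ t\le m\le Mt}k_m\le(1+6\epsilon)^2U+\frac{50M^2t}{\epsilon^2}.\tag{11}$$

Let $n=\lceil t\rceil$. We may assume that this is a high round, since otherwise the sum is empty. Put $c=c_n$ and $\delta=\epsilon/\sqrt M$, so that $\alpha\le\delta c$. Let $y$ attain $F_n(c)$.

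Call arm $i$ *exceptional* if $y_i>\delta$ or $x_i>\delta c$. There are at most $50/\delta^2$ such arms, and each contributes at most $Mt$ to the sum. This gives the second term of (11).

Every other arm has $f_i\le2\delta c$. If it is counted in the sum, let $m$ be the last round in which it is counted. It contributes at most $m$, and $\sqrt m\,d_i\le|Z_{i,m}|+f_i\le(1+2\delta)c$. Using $|Z_{i,n}|\le\sqrt n\,d_i+f_i$ and $m\le Mn$, we obtain

$$\frac{|Z_{i,n}|+\alpha}c+y_i\le\sqrt{\frac nm}\,(1+2\delta)+4\delta\le\sqrt{\frac nm}\,(1+6\epsilon).$$

Its term in $F_n(c)$ is thus at least $m/(1+6\epsilon)^2$. Summing over these arms proves (11).

**Budget:** Write $\Lambda=\Lambda(K,w)$. We cover the rounds by five sets and bound $\sum k_n$ on each.

- *Rounds $n\le U/K$.* These cost at most $U$.

- *Rounds $n\ge U/128$.* By (9), $k_n\le49\cdot128$ here, and $k_n=0$ for $n>49U$. The cost is $O(U)$.

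- *Rounds that are not high.* Here $c_*\le c_n<\alpha\sqrt W$. By (4) and the inequality $\sqrt{\log K}-\log w\le\Lambda$, we have $\alpha^2W/c_*^2\le25W/w\le3200e^\Lambda$. Thus $O(1+\Lambda)$ applications of (10) suffice.

- *High rounds in $[U/K,\,U/\sqrt W]$.* Apply (11) with $\epsilon=1$, $M=W^{1/4}$ and $t=M^lU/K\le U/\sqrt W$, for $l=0,1,\dots$. Each block costs at most $99U$, and there are at most $1+4\log K/\log W=O(1+\Lambda)$ blocks.

- *High rounds in $[U/\sqrt W,\,U/128]$.* Let $u_j=2^{2^j+3j+6}$, so that $u_0=128$ and $u_{j+1}\le u_j^2$. Let $J$ be the largest index with $u_J\le W$. Then $u_J>\sqrt W$ and $J\le\log_2\log_2K$. For $1\le j\le J$, apply (11) with $t=U/u_j$, $M=u_j/u_{j-1}$ and $\epsilon=2^{-j}$. This is allowed because $M^2/\epsilon^2=2^{-j}u_j\le W$. Block $j$ costs at most $(1+98\cdot2^{-j})U$, so the total is at most $(\log_2\log_2K+98)U$.

Since $K\le U$, the left side of (8) is at most $\big(\log_2\log_2K+C(1+\Lambda)\big)U\le\rho U=T$. ∎

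We prove the lower bounds for a larger class. Regard the arms still active when an algorithm stops as deleted at that time. For $b\ge1$, call an algorithm *$b$-balanced* if, whenever it deletes an arm that has $n$ pulls, no arm has more than $b(n+1)$ pulls. Round-based algorithms are 1-balanced. An algorithm has a *fixed schedule* if the multiset of its final pull counts is deterministic and independent of the instance. Algorithms may be randomized and may depend on $K$, $T$ and $\tau$.

**Theorem 2.** *The following hold already for Bernoulli arms and $\tau=1/2$.*

*(a) A $b$-balanced algorithm satisfying (2) has $\rho\ge\log_2\log_2K-\log_2\log_2(2b)-10$.*

*(b) A fixed-schedule algorithm satisfying (2) has $\rho\ge\frac14\log K$.*

*(c) A $b$-balanced algorithm satisfying (1) has*

$$\rho\ge\frac1{2\cdot10^5}\left\lfloor\frac{\log K}{4\log(bw)+40\lceil\sqrt{\log K}\rceil}\right\rfloor.$$

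*Proof.* As in Carpentier and Locatelli [2016] and Degenne [2023], we compare one instance with alternatives of different complexities. The new point is that the hard arms have few samples when an easy arm is deleted, so they can be made easier at little cost. In (c) we hide this change by moment matching, a device from functional estimation [Lepski et al., 1999; Cai and Low, 2011].

Say that an arm has *bias* $\theta$ if its mean is $(1+\theta)/2$. It contributes $(1+2|\theta|)/\theta^2$ to $H$. The Kullback–Leibler divergence satisfies $\mathrm{kl}(\theta,\theta')=(1+o(1))(\theta-\theta')^2/2$ as $\theta,\theta'\to0$, and $\mathrm{kl}(\theta,-\theta)\le3\theta^2$ for $|\theta|\le1/2$.

**Change of Measure:** Let $E_{i,t}$ be the event that arm $i$ is accepted after at most $t-1$ pulls. For a $b$-balanced algorithm, it is determined by the internal randomness, the first $\lfloor t\rfloor$ rewards of arm $i$, and the first $\lfloor bt\rfloor$ rewards of every other arm.

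Take instances $\theta,\theta'$ with $\theta'_i<0$, and let $H'$ be the complexity of $\theta'$. Put $D=\mathrm{kl}(\theta_i,\theta_i')+b\sum_{l\ne i}\mathrm{kl}(\theta_l,\theta_l')$. If (2) holds, then

$$\beta D<\frac1{2\rho H'}\quad\Longrightarrow\quad\mathbb P_\theta(E_{i,\beta T})\to0\quad(T\to\infty).\tag{12}$$

Indeed, let $\ell$ be the log-likelihood ratio of the rewards just listed, and take $\beta D<x<1/(2\rho H')$. Then

$$\mathbb P_\theta(E_{i,\beta T})\le e^{xT}\,\mathbb P_{\theta'}(E_{i,\beta T})+\mathbb P_\theta(\ell>xT).$$

The first term vanishes by (2), because accepting $i$ is an error under $\theta'$. The second vanishes by the law of large numbers. If only arm $i$ is changed, (12) needs no balance assumption.

**Part (a):** Let $J=\lfloor\log_2(\log_2K/\log_2(256b))\rfloor$. Then $J\ge\log_2\log_2K-\log_2\log_2(2b)-4$, and we may assume $J\ge1$. Put

$$\epsilon_j=2^{-j},\qquad g_0=1,\qquad g_j=4b\,8^jg_{j-1}^2,\qquad s_j=g_0+\dots+g_{j-1}\le2g_{j-1}.$$

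We first replace $b$ by $\lceil b\rceil$ in the definition of $g_j$ if it is not an integer. Then $bs_j^2\le\epsilon_j^3g_j$. Solving the recursion gives $2g_j\le(256\lceil b\rceil)^{2^j}$. We make the same replacement in $J$; its lower bound still holds because $\log_2(256\lceil b\rceil)\le8\log_2(2b)$ for $b\ge2^{1/8}$. For $1<b<2^{1/8}$, we instead keep $b$ and round $4b\,8^j$ down to an integer in the recursion. Then $2g_j\le(256b)^{2^j}$, and $bs_j^2\le\epsilon_j^3g_j$ still holds because $s_j\le1.1g_{j-1}$. In every case $g_1+\dots+g_J\le2g_J\le K$.

Take $G_1$ large and set $G_{j+1}=\epsilon_{j+1}G_j$. For $1\le j\le J$, group $j$ consists of $g_j$ arms of bias $a_j=\sqrt{g_j/G_j}$. All remaining arms have bias 1.

Fix an arm $i$ in group $j$, and let $\phi=\sqrt{s_j/(\epsilon_jG_j)}$. Form $\theta'$ by giving arm $i$ bias $-\phi$ and all arms of groups $1,\dots,j-1$ bias $\phi$. This changes $s_j$ arms. We have $a_l\le\phi$ for $l<j$, $\ bs_j\phi^2\le\epsilon_j^2a_j^2$, and $\sum_{l>j}G_l\le\epsilon_jG_j$. Therefore, as $G_1\to\infty$,

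$$H'\le(1+o(1))(1+2\epsilon_j)G_j,\qquad 2D\le(1+o(1))\big[(1+\epsilon_j)^2+\epsilon_j^2\big]a_j^2.$$

Fix $G_1$ so large that $2DH'<(1+2\epsilon_j)^3g_j$ for all $j$. Then (12) applies with $\beta_j=1/(\rho g_j(1+2\epsilon_j)^3)$.

With probability tending to one, all arms are accepted. By (12), each arm of each group $j$ then has more than $\beta_jT-1$ pulls, again with probability tending to one. The budget forces $\sum_jg_j\beta_j\le1$, that is,

$$\rho\ge\sum_{j=1}^J(1+2\epsilon_j)^{-3}\ge J-6.$$

**Part (b):** Let $n_{(1)}\ge\dots\ge n_{(K)}$ be the final pull counts. Pass to a sequence of budgets along which $n_{(k)}/T\to\beta_k$ for all $k$. Give $k$ arms a small bias $a$, and the rest bias 1.

At least one of the $k$ arms receives at most $n_{(k)}$ pulls. So for some fixed arm among them, the probability of being accepted within $n_{(k)}$ pulls does not vanish. Changing its bias to $-a$ in (12) gives $\beta_k\,\mathrm{kl}(a,-a)\ge1/(2\rho H)$. Letting $a\to0$ yields $\beta_k\ge1/(4\rho k)$. The claim follows from $\sum_k\beta_k\le1$.

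**Part (c), the Prior:** Let

$$m=\lceil\sqrt{\log K}\rceil,\qquad R=bw\,e^{10m},\qquad J=\Big\lfloor\frac{\log K}{4\log R}\Big\rfloor.$$

We may assume $J\ge1$, so that $R^{4J}\le K$ and $K\ge e^{40}$. Since (1) weakens as $\rho$ grows, it suffices to contradict it for $\rho=J/(2\cdot10^5)$.

For $0\le j\le J$, let $a_j=R^{-j-1}$ and $p_j=p_0(2/R^2)^j$, where $p_0\in[1/2,1]$ is chosen so that $\sum_jp_j=1$. *Level $j$* consists of the points $a_j,2a_j,\dots,ma_j$. The prior $\pi$ gives each point of level $j$ mass $p_j/m$. Define

$$G_j=\frac{Kp_j}{ma_j^2}=2^jG_0,\qquad T=\lceil6600\rho G_Jw\log K\rceil,\qquad L_j=\frac T{1320\rho G_j},\qquad t_j=\frac{L_j}{30a_j^2}.$$

Since $Kp_j\ge\sqrt K\ge m$, we have $G_j\ge a_j^{-2}$. Also $G_J\le K^2$ and $w\le K^{1/4}$, so $T\le K^3$. Using $J\le m$, we get

$$L_j\ge5w\log K\ge w\log(2KT),\qquad bm^2L_j\le10\cdot2^mm^4bw\le R,\qquad t_j\ge2.$$

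By (1) and the first of these inequalities,

$$H\le330G_j\quad\Longrightarrow\quad\mathbb E[\mathcal L(T)]\le e^{-L_j}.\tag{13}$$

**Part (c), Hiding the Hard Arms:** Fix $j<J$. Let $\ell_1,\dots,\ell_m$ be the Lagrange basis polynomials for the points of level $j+1$. For $0\le x\le a_{j+1}$,

$$|\ell_l(x)|\le\prod_{k\ne l}\frac k{|k-l|}=\binom ml\le2^m.$$

Obtain $\pi_j$ from $\pi$ by moving the mass of each point $x$ on levels $j+2,\dots,J$ to level $j+1$, with signed weights $\ell_l(x)$. This preserves the moments of orders $0,\dots,m-1$.

The mass moved is at most $4p_{j+1}/R^2$. Hence each mass on level $j+1$ changes by at most $2^{m+2}p_{j+1}/R^2\le p_{j+1}/(2m)$. So $\pi_j$ is a probability measure, it is supported on levels $0,\dots,j+1$, and $\pi_j\le\frac32\pi$.

Encode $n=\lfloor bt_j\rfloor$ rewards of one arm as signs $\omega_1,\dots,\omega_n$. Under bias $\theta$, their density with respect to the uniform law is

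$$\prod_z(1+\theta\omega_z)=\sum_{I\subseteq\{1,\dots,n\}}\theta^{|I|}\prod_{z\in I}\omega_z,$$

and the products on the right are orthonormal. The $k$-th moments of $\pi$ and $\pi_j$ differ by at most $(ma_{j+1})^k$, and $n(ma_{j+1})^2\le bm^2L_j/R^2\le1/R$. The two mixture densities therefore have squared $L^2$ distance at most

$$\sum_{k\ge m}\binom nk(ma_{j+1})^{2k}\le2R^{-m}.$$

For $K-1$ arms with independent biases, the total variation distance is thus at most

$$KR^{-m/2}\le Ke^{-5m^2}\le0.1.\tag{14}$$

**Part (c), Counting Pulls:** Give arm $i$ bias $a_j$, and first draw the other biases independently from $\pi_j$. An arm of bias $\theta$ contributes at most $3/\theta^2$ to $H$, and $\sum_ll^{-2}<5/3$. Hence

$$\mathbb EH\le3G_j+\tfrac32\cdot5\sum_{l\le j+1}G_l\le33G_j.$$

So $H\le330G_j$ with probability at least $0.9$.

Fix such a draw, with law $\mathbb P$, and let $\mathbb P'$ be the law after changing the bias of arm $i$ to $-a_j$. This leaves $H$ unchanged, so $\mathbb P'(E_{i,t_j})\le e^{-L_j}$ by (13). The data-processing inequality gives $\mathbb P(E)\log(1/\mathbb P'(E))\le\mathrm{KL}+\log2$, and therefore

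$$\mathbb P(E_{i,t_j})\le\frac{3a_j^2t_j+\log2}{L_j}\le0.2.$$

Averaged over $\pi_j$, the probability of $E_{i,t_j}$ is at most $0.3$.

Now draw the other biases from $\pi$ instead. By (14), $E_{i,t_j}$ has probability at most $0.4$. Also $\mathbb EH\le33G_J$, so by (13) arm $i$ is rejected with probability at most $0.1+e^{-L_J}\le0.2$. With probability at least $0.4$, it therefore receives more than $t_j-1\ge t_j/2$ pulls.

Finally, draw all $K$ biases independently from $\pi$. Each arm has bias $a_j$ with probability $p_j/m$, so the expected total number of pulls is at least

$$\sum_{j<J}\frac{Kp_j}m\cdot\frac{t_j}5=\sum_{j<J}\frac{G_jL_j}{150}=\frac{JT}{198000\,\rho}>T.$$

This contradicts the budget. ∎

**Corollary 1.** *For $K$ larger than an absolute constant, and uniformly in $w\ge1$,*

$$\rho^*(K,w)=\Theta\Big(\log\log K+\frac{\log K}{\sqrt{\log K}+\log w}\Big).$$

*In particular, $\rho^*(K,1)=\Theta(\sqrt{\log K})$. For $w\ge K$, and also under requirement (2), the optimal factor is $\log_2\log_2K+O(1)$.*

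*Proof.* The lower bounds are parts (a) and (c) of Theorem 2 with $b=1$, since (1) implies (2). The upper bounds for $w\ge25$ are Theorem 1, where $\Lambda\le1$ when $w\ge K$. For $w<25$, note that $\min(1,x)\le x^{1/25}$. Hence (1) with parameters $(\rho,25)$ implies (1) with parameters $(25\rho,1)$. ∎

**Remark 1.** The unbounded factor disappears if $H$ is given. Run the race with $c_n\equiv c_*$. On $\xi$ and under (4), we have $f_i\le6c_*$, so arm $i$ is deleted within $1+49c_*^2/d_i^2$ pulls. Hence $\rho=50$ suffices for $w\ge25$. Knowledge of the complexity, which distinguishes UCBEV from AugUCB, is thus needed for a constant factor with round-based sampling, although it is not needed with unrestricted sampling.

**Remark 2.** AugUCB does not pull active arms equally, and as printed it does not satisfy its stated bound. In the notation of Mukherjee et al. [2017], fix $K$ and let $T$ be large. Then the first round has length $N_0>T$, and every radius satisfies $s_i\ge1$, so no arm is deleted.

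The pulled arm $j$ has $s_j\ge s_i-\frac12\ge s_i/2$ for all $i$, which gives $n_j\le5n_i$. So no arm receives more than $5T/K+1$ pulls. Take one arm of small bias $\pm a$ and the rest of bias 1. By the argument for (12), the exponent on one of these two instances is $O(a^2/K)$, whereas the stated bound gives order $a^2/\log K$.

## 4 Conclusion

We determined the price of round-based elimination in the fixed-budget TBP with unknown variances. Adaptive round lengths reduce the factor $\log K$ to $\Theta(\sqrt{\log K})$ under a polynomial prefactor, and to $\log_2\log_2K+O(1)$ in the limit of large budgets. No round-based algorithm does better.

The results are theoretical. We have not run simulations or optimized the constants, so the proved separations take effect only for very large $K$. It remains open to find the leading constant of $\sqrt{\log K}$, and to decide whether the dependence on $b$ in Theorem 2 is tight.
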